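# Reduction of Filtration for XVA Equations With Arbitrarily Many Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a single counterparty, reduction of filtration removes the default time from the XVA equations. With $p$ clients, whose defaults enter the funding and capital equations nonlinearly, an exact reduction can require $2^p-1$ equations. We construct an approximate reduction whose size does not depend on $p$, and we determine its optimal size. We work in discrete time, with defaults that are independent given an exogenous market, exposures that add up over clients, and drivers that are differences of convex Lipschitz functions. Conditional expected shortfall is allowed. If the gross exposure is at most one and the conditional variances of the default indicators are at most $\lambda\le 1/4$, then
$$\exp\Big(O\big((\lambda/\varepsilon)^{4/5}\log(1/\lambda)\big)\Big)$$
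equations in the market filtration give the pathwise XVAs with $L^2$ error $\varepsilon\le\lambda$. For small $\varepsilon/\lambda$, this size is optimal in the worst case, up to the constant in the exponent, among all linear combinations of credit functions with market coefficients. For a portfolio of any size profile, the error from ignoring interactions of more than $D$ defaults decays at the optimal rate $D^{-3/4}$. The proofs combine Kato's inequality with a dimension-free interpolation inequality on the biased cube.

**Keywords:** reduction of filtration, X-valuation adjustment (XVA), expected shortfall, chaos expansion, hierarchical simulation.

**Mathematics Subject Classification:** 91G40, 91G60, 60H35, 41A46, 60E15.

## 1 Introduction

### 1.1 Financial Motivation

The credit valuation adjustment (CVA) of a bank is a sum over its clients, and each term can be computed from default intensities alone. The funding and capital valuation adjustments (FVA and KVA) involve the positive part of an aggregate funding need and the expected shortfall of an aggregate loss. They are therefore nonlinear functions of all the default indicators.

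For one counterparty, reduction of filtration replaces such equations by pre-default equations driven by the market only. Abbas-Turki, Crépey and Saadeddine (2023, Section 1.3) argue that this device does not extend to a bank with thousands of clients. They conclude that default indicators must be simulated and used as regression inputs, and they introduce hierarchical simulation to control the resulting variance.

Their premise leads to a precise question. How many equations in the market filtration does it take to obtain the pathwise XVAs to a given accuracy, and must this number grow with the number of clients?

### 1.2 Contribution of the Paper

We answer this question in discrete time, for conditionally independent defaults, additive exposures, and drivers that are differences of convex Lipschitz functions. This class includes the coupled FVA, KVA and economic capital system with a bounded funding spread. Our constants depend neither on the number $p$ of clients nor on the time step.

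To every family of sets of clients we attach a closed system of pre-default equations, with one equation per set. We then prove three results.

- **Arbitrary portfolios.** The sets of at most $D$ clients give an error $O(sD^{-3/4})$, where $s$ bounds the standard deviation of the exposure caused by defaults (Theorem 1).
- **Size independent of $p$.** Suppose that the $c$-th largest exposure is at most $c^{-\beta}$, with $\beta>1/2$, and that the conditional default variances are at most $\lambda\le1/4$. Then an error $\varepsilon\le\lambda^\beta$ is reached with $K$ equations, where
$$\log K=O\Big((\lambda^\beta/\varepsilon)^{4/(4\beta+1)}\log(1/\lambda)\Big)$$
(Theorem 2). Every portfolio of unit gross exposure satisfies the exposure condition with $\beta=1$.
- **Optimality.** In the worst case, no linear reduction in the sense of Definition 1 improves on these bounds beyond constants, for large $p$ and small $\varepsilon/\lambda^\beta$ respectively. This already holds for the scalar FVA equation (Theorem 3 and Corollary 1).

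The number of clients is thus no obstacle to reduction of filtration. The obstacle is high accuracy, which requires a stretched exponential number of equations.

### 1.3 Related Literature

Reduction of filtration for nonlinear XVA equations is developed in Crépey (2015) and Crépey and Song (2015). For several defaults, Pham (2010) and Kharroubi and Lim (2014) give exact decompositions indexed by default scenarios. Large portfolio limits, as in Gordy (2003) or Bo and Capponi (2014), average out the individual defaults under a granularity assumption. Our equations are a variant of the explicit scheme of Abbas-Turki, Crépey, Li and Saadeddine (2024) for the anticipated BSDEs of Crépey, Sabbagh and Song (2020). We know of no earlier sharp bound on the size of a reduction.

The expansion that we truncate is the Hoeffding, or biased Fourier, expansion (O'Donnell 2014, Chapter 8). Briand and Labart (2014) and Geiss and Labart (2016) use truncated chaos expansions to solve BSDEs. Weighted index sets give dimension-independent rates for analytic parametric problems (Cohen, DeVore and Schwab 2010), whereas XVA drivers are not even differentiable.

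The convexity argument in Lemma 2 is a discrete form of Kato's (1972) inequality. On Euclidean space, the positive part is known to preserve $L^2$ smoothness of order below $3/2$ (Bourdaud and Meyer 1991; see also Savaré 1996). The rate $D^{-3/4}$ is also that of the Hermite expansion of a single ReLU. What we need is this endpoint rate for the solution of a recursion, uniformly in the dimension and in the default probabilities. Our lower bound uses orthogonal test functions, in the manner of Barron's (1993) bound for fixed bases; see also Yehudai and Shamir (2019).

### 1.4 Outline

Section 2 states the equations. Section 3 builds the reduced system and gives the error bounds. Section 4 establishes their optimality on an FVA example. The main proofs are in Section A.

## 2 XVA Setup

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the $L^2$ norm of a random vector. The dates are $i=0,\dots,n$, with time step $h=T/n$.

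### 2.1 Market and Credit Model

The market filtration $(\mathcal F_i)$ is arbitrary. Let $U^c_i$, for $1\le c\le p$ and $1\le i\le n$, be independent uniform variables, independent of $\mathcal F_n$. The full filtration is $\mathcal G_i=\mathcal F_i\vee\sigma(U^c_j:j\le i,\ c\le p)$.

Given $\mathcal F_i$ measurable one-period default probabilities $q^c_i\in[0,1]$, set
$$J^c_i=\prod_{1\le j\le i}\mathbf 1_{\{U^c_j>q^c_j\}},\qquad \pi^c_i=\prod_{1\le j\le i}(1-q^c_j),\qquad v^c_i=\pi^c_i(1-\pi^c_i).$$
Given the market, the vector $J_i$ of survival indicators has the product law $\mu_i$ on $\{0,1\}^p$ with means $\pi^c_i$ and variances $v^c_i$. The $q^c_i$ may depend arbitrarily on each other and on the exposures, so wrong-way risk is allowed.

### 2.2 The Equations

For $\alpha\in(0,1)$, the conditional expected shortfall is (Rockafellar and Uryasev 2000)
$$\mathrm{ES}[\xi\,|\,\mathcal G_i]=\operatorname*{ess\,inf}_{y\ \mathcal G_i\text{ measurable}}\Big(y+\frac{\mathbb E[(\xi-y)^+|\,\mathcal G_i]}{1-\alpha}\Big).$$
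It depends only on the conditional law of $\xi$, is convex with respect to $\mathcal G_i$ measurable weights, and satisfies
$$\big|\mathrm{ES}[\xi|\mathcal G_i]-\mathrm{ES}[\xi'|\mathcal G_i]\big|\le(1-\alpha)^{-1}\,\mathbb E\big[|\xi-\xi'|\,\big|\,\mathcal G_i\big].\tag{1}$$

Fix $b\in\mathbb R^d$ and a deterministic risk horizon $\bar\imath\in\{i,\dots,n\}$ for each $i$. The XVA vector $V_i\in\mathbb R^d$ and the economic capital $R_i\in\mathbb R$ are defined backward in time by
$$\begin{aligned}
V_i&=\mathbb E\Big[h\sum_{j>i}g_j\,\Big|\,\mathcal G_i\Big],\\
R_i&=\mathrm{ES}\Big[\ell_i+b\cdot\Big(V_{\bar\imath}-V_i+h\sum_{i<j\le\bar\imath}g_j\Big)\,\Big|\,\mathcal G_i\Big],\\
g_i&=f_i(A_i,V_i,R_i).
\end{aligned}\tag{2}$$

**Assumption 1.**

(i) Exposures and losses add up over clients:
$$A_i=\sum_cJ^c_iP^c_i,\qquad \ell_i=\ell^0_i+\sum_cJ^c_i\ell^c_i.$$
The vector $P^c_i$ is $\mathcal F_i$ measurable, $\ell_i^0\in L^2(\mathcal F_n)$, and $\ell^c_i$ depends only on the market and on the uniforms after date $i$.

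(ii) There are $W^c\in L^2(\mathcal F_n)$ with $|P^c_i|\le W^c$ and $|\ell^c_i|\le W^c$ for all $i$.

(iii) Each component of $f_i$ is the difference of two $\mathcal F_i$ measurable random functions that are convex and $\Lambda$-Lipschitz, and $f_i(0)\in L^2$.

This assumption is in force throughout. The letters $C$ and $c_0$ denote positive constants that depend only on $(T,\Lambda,d,b,\alpha)$, and on $\beta$ where it appears. They may change from line to line. We set
$$w_c=\|W^c\|,\qquad s^2=\max_i\sum_c\mathbb E\big[v^c_i(W^c)^2\big],$$
and call $\sum_cw_c$ the gross exposure.

**Example 1.** Let $V=(\mathrm{FVA},\mathrm{KVA})$ and $b=(1,0)$. Let $P^c$ be the uncollateralized mark-to-market of client $c$, net of its pre-default CVA. Let $\ell^c_i$ be its default loss plus its CVA variation over the risk horizon. For a bounded funding spread $\gamma_i\ge0$ and a hurdle rate $\mathfrak h\ge 0$, take
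$$f_i(A,V,R)=\Big(\gamma_i\big(A-\mathrm{FVA}-\max(R,\mathrm{KVA})\big)^+,\ \mathfrak h\,(R-\mathrm{KVA})^+\Big).$$
Condition (iii) holds because $(y-y')^+=\max(y,y')-y'$.

We will use the following Markov property. Fix $i$ and $x\in\{0,1\}^p$, and solve (2) at the dates $j\ge i$ with $J^c_j$ replaced by
$$x_c\prod_{i<l\le j}\mathbf 1_{\{U^c_l>q^c_l\}}.$$
We call the result $(V^x_j,R^x_j,g^x_j)$ the *system restarted from $x$*. By backward induction, it agrees with $(V_j,R_j,g_j)$ on the event $\{J_i=x\}$, and it does not depend on the uniforms up to date $i$. Hence $V_i$, $R_i$ and $g_i$ have the form $z(J_i)$, with each $z(x)$ in $L^2(\mathcal F_i)$.

### 2.3 Linear Reductions

**Definition 1.** A *linear reduction of size $K$* is an approximation of $(V_i,R_i)$, at each date $i$, of the form
$$\sum_{r=1}^K\Theta^r_iB^r_i.$$
Here $\Theta^r_i$ is $\mathcal F_i$ measurable, and $B^r_i$ is a real function of the credit history $(J_j,q_j)_{j\le i}$. Both may be tailored to the model. Its error is the largest $L^2$ error over the dates.

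Using one equation per default state gives a linear reduction of size $2^p$. Other examples are keeping $k$ names and averaging out the rest, or conditioning on the number of defaults in each rating bucket.

## 3 The Reduced System and its Analysis

### 3.1 Pre-Default Equations Indexed by Sets of Clients

For a function $z$ on $\{0,1\}^p$, let $D_cz$ be its value at $x_c=1$ minus its value at $x_c=0$, and let $D_S=\prod_{c\in S}D_c$. Expanding the multilinear extension of $z$ at $\pi_i$ gives
$$z(J_i)=\sum_{S\subseteq\{1,\dots,p\}}\mu_i[D_Sz]\,\Psi^S_i,\qquad \Psi^S_i=\prod_{c\in S}(J^c_i-\pi^c_i),\tag{3}$$
where $\mu_i[\cdot]$ is the mean under $\mu_i$. If the $z(x)$ are $\mathcal F_i$ measurable, the terms of (3) are orthogonal given $\mathcal F_i$.

Fix a family $\mathcal S$ of $K$ sets of clients. Let $\Pi$ be the orthogonal projection that keeps the terms of (3) with $S\in\mathcal S$. The *reduced system* is
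$$\begin{aligned}
\hat V_i&=\mathbb E\Big[h\sum_{j>i}\hat g_j\,\Big|\,\mathcal G_i\Big],\\
\hat R_i&=\Pi\,\mathrm{ES}\Big[\ell_i+b\cdot\Big(\hat V_{\bar\imath}-\hat V_i+h\sum_{i<j\le\bar\imath}\hat g_j\Big)\,\Big|\,\mathcal G_i\Big],\\
\hat g_i&=\Pi f_i(A_i,\hat V_i,\hat R_i).
\end{aligned}\tag{4}$$
Its error is at most $\varepsilon_{\mathcal S}=\max_i\big(\|V_i-\hat V_i\|+\|R_i-\hat R_i\|\big)$.

**Proposition 1.** *(i) We have $\hat V_i=\sum_{S\in\mathcal S}\hat V^S_i\Psi^S_i$, and likewise for $\hat R_i$ and $\hat g_i$, with coefficients in $L^2(\mathcal F_i)$. These solve $\hat V^S_n=0$ and*
$$\begin{aligned}
\hat V^S_i&=\mathbb E\Big[\prod_{c\in S}(1-q^c_{i+1})\,\big(\hat V^S_{i+1}+h\,\hat g^S_{i+1}\big)\,\Big|\,\mathcal F_i\Big],\\
\hat R^S_i&=\mu_i[D_S\hat r_i],\\
\hat g^S_i&=\mu_i\big[D_Sf_i\big(A_i(\cdot),\hat V_i(\cdot),\hat R_i(\cdot)\big)\big].
\end{aligned}\tag{5}$$
*Here $(\cdot)$ means that $J_i$ is replaced by a variable $x$, and $\hat r_i(x)$ is the $\mathcal F_i$ conditional expected shortfall of the loss in (4) restarted from $x$.*

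*(ii) We have $\varepsilon_{\mathcal S}\le C\eta$, where $\eta=\max_i\big(\|g_i-\Pi g_i\|+\|R_i-\Pi R_i\|\big)$.*

**Proof.** (i) Given $\mathcal G_i\vee\mathcal F_n$, the variables $J^c_{i+1}-\pi^c_{i+1}$ are independent, with means $(1-q^c_{i+1})(J^c_i-\pi^c_i)$. The uniforms are independent of the market. So, for $\zeta\in L^2(\mathcal F_{i+1})$,
$$\mathbb E[\zeta\Psi^S_{i+1}|\mathcal G_i]=\mathbb E\Big[\zeta\prod_{c\in S}(1-q^c_{i+1})\Big|\mathcal F_i\Big]\Psi^S_i .$$
Together with (3) and the restart argument of Section 2.2, this gives (5) by backward induction.

(ii) Since $\Pi$ is a contraction,
$$\|g_i-\hat g_i\|\le\eta+C\big(\|V_i-\hat V_i\|+\|R_i-\hat R_i\|\big).$$
In the same way, (1) bounds $\|R_i-\hat R_i\|$ by $\eta$ plus a constant times the distance between the losses in (2) and (4). Finally, $\|V_i-\hat V_i\|\le h\sum_{j>i}\|g_j-\hat g_j\|$. Lemma 1 of Section A concludes. ∎

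Every unknown in (5) is adapted to the market. The uniforms can be integrated out of the law that defines $\hat r_i$, so the system is closed in the market filtration. The equation for a set $S$ is discounted by the joint survival probability of its members. For singletons, this is the familiar pre-default discounting.

### 3.2 Error Bounds

**Theorem 1.** *Under Assumption 1, for every integer $D\ge1$, the family $\mathcal S=\{S:|S|\le D\}$ has at most $(p+1)^D$ elements and satisfies*
$$\varepsilon_{\mathcal S}\le C\,s\,D^{-3/4}.$$

**Proof.** See Section A.1. ∎

The dependence of the size on $p$ disappears when clients are weighted by their rank. For $\beta>1/2$ and $0<\lambda\le1/4$, consider the condition
$$w_c\le c^{-\beta}\quad\text{and}\quad v^c_i\le\lambda\ \text{ a.s.},\qquad\text{for all }c,i.\tag{6}$$
If the gross exposure is at most one, sorting the clients gives the first inequality with $\beta=1$. The second always holds with $\lambda=1/4$. It holds with a smaller $\lambda$ if the conditional default probabilities up to $T$ are at most $\lambda$.

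For an integer $m\ge1$, let $k=\lceil m/\lambda\rceil$, $\kappa=\lceil88+2\beta\rceil$ and
$$\mathcal S_m=\Big\{S:\ |S\cap\{1,\dots,k\}|\le\kappa m,\ \sum_{c\in S,\,c>k}\big(1+\log(c/k)\big)\le m\Big\}.$$

**Theorem 2.** *Under Assumption 1 and (6), whatever the number of clients,*
$$\varepsilon_{\mathcal S_m}\le C\lambda^\beta m^{-\beta-1/4}\qquad\text{and}\qquad\log|\mathcal S_m|\le Cm\log(1/\lambda).$$

**Proof.** See Section A.2. ∎

### 3.3 Numbers of Market Paths and Default Scenarios

The means under $\mu_i$ in (5) need not be computed exactly. They can be estimated by hierarchical simulation, while the regressions involve market variables only. We show this when $f$ does not depend on $R$, using a standard multistep quasi-regression scheme (cf. Gobet, López-Salas and Vázquez 2020).

Normalize the coefficients by $y^S_i=\hat V^S_i\prod_{c\in S}(v^c_i)^{1/2}$. For any vector $y=(y^S)_{S\in\mathcal S}$, at date $j$, set
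$$y(x)=\sum_{S\in\mathcal S}y^S\prod_{c\in S}\frac{x_c-\pi^c_j}{(v^c_j)^{1/2}},\qquad F^S_j(y)=\prod_{c\in S}(v^c_j)^{1/2}\,\mu_j\big[D_Sf_j(A_j(\cdot),y(\cdot))\big].$$
Let $\theta^S_{i,j}\in[0,1]$ be the product over $c\in S$ of the correlations of $J^c_i$ and $J^c_j$ given the market. Ratios and correlations that involve a zero variance are set to zero. Then (5) becomes
$$y^S_i=\mathbb E\Big[h\sum_{j>i}\theta^S_{i,j}F^S_j(y_j)\,\Big|\,\mathcal F_i\Big].\tag{7}$$

At each date $i$, take finitely many orthonormal features $e_{i,r}\in L^2(\mathcal F_i)$ with $\sum_re_{i,r}^2\le\Gamma$. Let $\varepsilon_{\rm app}$ be the largest $L^2$ distance, over the dates, between $y_i$ and its componentwise projection on their span. Starting from $\tilde y_n=0$, compute $\tilde y_i$ as follows.

1. Draw $M$ fresh market paths, and $N$ conditionally independent default scenarios on each.
2. On each market path, form the sum in (7), with $\tilde y_j$ in place of $y_j$ and the empirical law of the $N$ scenarios in place of $\mu_j$. Call this label $\xi_i$.
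3. Set $\tilde y_i=\sum_r\bar\xi_{i,r}\,e_{i,r}$, where $\bar\xi_{i,r}$ is the average of $e_{i,r}\xi_i$ over the $M$ paths.

**Proposition 2.** *Suppose that $f$ does not depend on $R$ and that $M\ge\Gamma(1+K/N)$. Let $G=\max_j\|g_j\|$. With the norm also averaging over the training data,*
$$\max_i\|V_i-\tilde y_i(J_i)\|\le C\bigg(\varepsilon_{\mathcal S}+\varepsilon_{\rm app}+\sqrt{\frac\Gamma M\Big(G^2+\frac{Ks^2}N\Big)}\bigg).$$

**Proof.** See Section A.3. ∎

In the statistical term, the size $K$ of the reduction is paid for by the cheap default scenarios alone.

## 4 FVA Case Study

### 4.1 A Hedged Book

Let $n\ge2$, and let the funding spread $\gamma>0$ be constant, with $\gamma h\le1$. Each of the $p$ clients defaults in the first period with probability $q\le1/4$, and never afterwards. Let $\mathcal D$ be the set of defaulted clients and $m=pq$ its expected size.

At date 1 the market reveals i.i.d. centered variables $Z_1,\dots,Z_p$ of variance 12. We consider two laws for them:

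- the *Gaussian* law, for which we set $\vartheta=1/e$;
- the *band-limited* law with density $\varrho(z)\propto(\sin(z/4)/z)^4$, for which we set $\vartheta=q$.

The characteristic function of $\varrho$ is a fourfold convolution of an indicator function, up to a positive factor. It is nonnegative and vanishes outside $[-1,1]$.

From date 1 on, client $c$ has exposure $P^c=-wZ_c/\sqrt{12}$, so that $w_c=w$. The bank holds the opposite positions with a default-free counterparty. We take $\ell=0$ and, for $j\ge1$, the FVA driver
$$f_j(A,V)=\gamma\Big(A+\frac w{\sqrt{12}}\sum_cZ_c-V\Big)^+.$$
Write $Z_X=\sum_{c\in X}Z_c$ for a set $X$ of clients. The funding need $wZ_{\mathcal D}/\sqrt{12}$ is known at date 1, and (2) gives
$$V_i=\big(1-(1-\gamma h)^{n-i}\big)\frac w{\sqrt{12}}\,Z_{\mathcal D}^+,\qquad i\ge1.\tag{8}$$

For $X\ne\emptyset$, the functions $Z_X^+$ have kinks on distinct hyperplanes, so they are linearly independent. An exact linear reduction therefore has size at least $2^p-1$.

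### 4.2 Optimality of the Reduction

**Theorem 3.** *There are numerical constants $m_0\ge16$ and $c_1>0$ with the following property. In the model of Section 4.1, with either law and $m\ge m_0$, every linear reduction $\tilde V$ of size $K\le\vartheta^{-m/4}$ satisfies*
$$\|V_i-\tilde V_i\|\ge c_1\,(1-e^{-\gamma T/2})\,w\,m^{-1/4},\qquad1\le i\le n/2.$$

**Proof.** See Section A.4. ∎

Fix $(T,\Lambda,d,b,\alpha)$ with $\Lambda>0$. Let $K^\star(\varepsilon,\lambda,\beta)$ be the least $K$ such that every system satisfying Assumption 1 and (6), with any $p$ and $n$, has a linear reduction of size $K$ and error at most $\varepsilon$.

**Corollary 1.** *(i) For $\beta>1/2$, $0<\lambda\le1/4$ and $0<\varepsilon\le c_0\lambda^\beta$,*
$$c_0\Big(\frac{\lambda^\beta}\varepsilon\Big)^{\frac4{4\beta+1}}\log\frac1\lambda\ \le\ \log K^\star(\varepsilon,\lambda,\beta)\ \le\ C\Big(\frac{\lambda^\beta}\varepsilon\Big)^{\frac4{4\beta+1}}\log\frac1\lambda.$$
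*The upper bound holds for all $\varepsilon\le\lambda^\beta$. For $\beta=1$, the lower bound is attained by a portfolio of unit gross exposure.*

*(ii) For every $D\ge1$ and $p\ge(m_0D)^2$, there is a system with $p$ clients for which every linear reduction of size at most $(p+1)^D$ has error at least $c_0\,sD^{-3/4}>0$.*

**Proof.** The upper bound follows from Theorem 2 with $m=\lceil(C\lambda^\beta/\varepsilon)^{4/(4\beta+1)}\rceil$. For the lower bounds, use the band-limited model with $\gamma=\Lambda/\sqrt2$ and $n$ large enough. Any further components of $f$ are set to zero.

(i) Take $q=\lambda$ and $w=p^{-\beta}$, so that (6) holds. By Theorem 3, a size $K\le\lambda^{-m/4}$ forces an error of at least $c_2\lambda^\beta m^{-\beta-1/4}$, where $c_2=c_1(1-e^{-\gamma T/2})$. This exceeds $\varepsilon$ when
$$m<m^\star:=(c_2\lambda^\beta/\varepsilon)^{4/(4\beta+1)}.$$
If $c_0$ is small enough, then $m^\star\ge2m_0$, and we can choose $p$ with $m=p\lambda\in[m^\star/2,m^\star)$. Thus $K^\star>\lambda^{-m^\star/8}$.

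(ii) Take $m=m_0D$ and $q=m/p\le p^{-1/2}$. Then $q^{-m/4}\ge p^{2D}\ge(p+1)^D$. Moreover $s^2\le mw^2$, so $wm^{-1/4}\ge sm^{-3/4}$. ∎

**Remark 1.** The exponents come from convexity. If $f$ is only Lipschitz, Lemma 2(i) and the Poincaré identity (9) below give Theorems 1 and 2 with the slower rates $D^{-1/2}$ and $m^{-\beta}$. These rates are then optimal. Indeed, a sinusoidal driver in the band-limited model makes $V_i$ a multiple of $w\sin(2Z_{\mathcal D})$. The variables $\sin(2Z_X)$, $X\ne\emptyset$, are orthogonal with squared norm $1/2$. By Bessel's inequality, the error is then of order $w$ whenever $K\le q^{-m/4}$.

### 4.3 Conclusion

Under Assumption 1 and (6), reduction of filtration extends to any number of clients, with a size governed by $\lambda^\beta/\varepsilon$ and $\lambda$. The Gaussian case of Theorem 3 shows that the power of $\varepsilon$ is not an effect of heavy tails.

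The lower bound also supports the choice made by Abbas-Turki, Crépey and Saadeddine (2023) when high accuracy is required. The FVA (8) defeats every small linear reduction, yet it is a single ReLU unit in the default indicators, with market-dependent weights.

Our bounds are worst-case, and a given diffusive model may allow smaller systems. They count equations and do not reduce the dimension of each market regression, whose variables include the survival probabilities $\pi^c_i$. Direct contagion between clients is not covered.

## A Technical Proofs

We rely on three lemmas. The first is a Gronwall inequality.

**Lemma 1.** *Suppose that nonnegative quantities $\mathsf g_j,\mathsf v_j,\mathsf r_j$ and $u$ satisfy, for $i\le j\le n$,*
$$\mathsf v_j\le h\sum_{l>j}\mathsf g_l,\qquad\mathsf r_j\le C\Big(u+\mathsf v_j+\mathsf v_{\bar\jmath}+h\sum_{l>j}\mathsf g_l\Big),\qquad\mathsf g_j\le C(u+\mathsf v_j+\mathsf r_j).$$
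*Then $\mathsf g_j+\mathsf v_j+\mathsf r_j\le Cu$ for all such $j$, with a larger $C$.*

**Proof.** Substitution gives $\mathsf g_j\le C(u+h\sum_{l>j}\mathsf g_l)$. Hence $\mathsf g_j\le Cu(1+Ch)^{n-j}\le Ce^{CT}u$, and the other bounds follow. ∎

Now let $\mu$ be a product law on $\{0,1\}^p$ with means $\pi_c$ and variances $v_c$. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for its norms, and $E_c$ for averaging over coordinate $c$. Let $z_S$ be the term of index $S$ in the expansion (3) of $z$. Given rates $a_c\ge0$, define
$$\mathcal L=\sum_ca_c(I-E_c),\qquad a(S)=\sum_{c\in S}a_c.$$
Then $(I-E_c)z=(x_c-\pi_c)D_cz$ and $\mathcal Lz_S=a(S)z_S$. In particular $\mu[\mathcal Lz]=0$, and
$$\sum_{S\supseteq H}\|z_S\|_2^2=\prod_{c\in H}v_c\;\|D_Hz\|_2^2,\qquad\sum_Sa(S)\|z_S\|_2^2=\sum_ca_cv_c\|D_cz\|_2^2.\tag{9}$$

The second lemma shows that the XVAs have bounded first differences in the defaults, and that $\mathcal L$ applied to them is bounded in $L^1$.

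**Lemma 2.** *Fix a date $i$ and deterministic rates $a_c\geq0$, and take $\mu=\mu_i$. Set*
$$\omega_c^2=\mathbb E[(W^c)^2|\mathcal F_i],\qquad\sigma^2=\sum_ca_c^2v^c_i\omega_c^2.$$
*Let $z$ be $x\mapsto R^x_i$ or a component of $x\mapsto g^x_i$. Then, almost surely,*

*(i) $|D_cz|\le C\omega_c$ everywhere on the cube, for every $c$;*

*(ii) $\|\mathcal Lz\|_1\le C\sigma$.*

**Proof.** (i) Let $x$ and $x'$ differ only in coordinate $c$. At every date $j\geq i$, the restarted exposures differ by at most $W^c$, and so do the restarted losses $\ell_j$. Put $\mathsf g_j=\mathbb E[|g^x_j-g^{x'}_j|\,|\,\mathcal F_i]$, and define $\mathsf v_j$ and $\mathsf r_j$ similarly. By (1) and the Lipschitz property of $f$, Lemma 1 applies with $u=\omega_c$. At $j=i$ the differences are $\mathcal F_i$ measurable, which proves the claim.

(ii) For a family $Y=(Y^x)$ of integrable random vectors, let $\mathcal L$ act on the index $x$, and set
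$$[Y]=\sum_x\mu(x)\,\mathbb E\big[|(\mathcal LY)^x|\,\big|\,\mathcal F_i\big].$$
This is a seminorm. We follow it through each operation in (2), for $j\ge i$.

*Additive data.* The exposure $A^x_j$ is affine in $x$, with slopes bounded by the $W^c$. By the orthogonality of the $x_c-\pi_c$,
$$\mu\big[|\mathcal LA_j|^2\big]\le\sum_ca_c^2v^c_i(W^c)^2.$$
Hence $[A_j]\le\sigma$, and likewise $[\ell_j]\le\sigma$.

*Conditional expectations.* The coefficients of $\mathcal L$ are $\mathcal F_i$ measurable. So $\mathbb E[\,\cdot\,|\mathcal G_j]$ commutes with $\mathcal L$ and does not increase the seminorm.

*Convex functions.* We may assume that $\bar a=\sum_ca_c>0$. Write $\mathcal L=\bar a(I-Q)$, where $Q=\sum_c(a_c/\bar a)E_c$ is a Markov matrix. If $\Phi$ is convex and $\Lambda$-Lipschitz, Jensen's inequality gives
$$Q\Phi(Y)\ge\Phi(QY)\ge\Phi(Y)-\Lambda|Y-QY|.$$
Thus $\mathcal L\Phi(Y)\le\Lambda|\mathcal LY|$. The function $\mathcal L\Phi(Y)$ has mean zero under $\mu$, so its $L^1$ norm is twice that of its positive part. Therefore $[\Phi(Y)]\le2\Lambda[Y]$.

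*Expected shortfall.* Conditional convexity and (1) give, in the same way,
$$\mathcal L\,\mathrm{ES}[Y|\mathcal G_j]\le(1-\alpha)^{-1}\,\mathbb E\big[|\mathcal LY|\,\big|\,\mathcal G_j\big].$$
The seminorm of $\mathrm{ES}[Y|\mathcal G_j]$ is therefore at most $2(1-\alpha)^{-1}[Y]$.

Each component of $f_j$ is a difference of two functions such as $\Phi$. So $[g_j]$, $[V_j]$ and $[R_j]$ satisfy the hypotheses of Lemma 1 with $u=\sigma$. Take $j=i$. ∎

The third lemma interpolates between these two bounds. Its constant depends neither on the dimension nor on the biases.

**Lemma 3.** *Let $a_c\in\{0\}\cup[1,\infty)$, $\omega_c\ge0$ and $\sigma^2=\sum_ca_c^2v_c\omega_c^2$. Suppose that $z:\{0,1\}^p\to\mathbb R$ satisfies $|D_cz|\le\omega_c$ for all $c$, and $\|\mathcal Lz\|_1\le\sigma$. Then, for every $D\ge1$,*
$$\sum_{S:\,a(S)>D}\|z_S\|_2^2\le44\,\sigma^2D^{-3/2}.$$

**Proof.** The case $\sigma=0$ is immediate. Otherwise, let $t=1/D$ and
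$$\psi=(I+t\mathcal L)^{-1}z=\int_0^\infty e^{-r}e^{-rt\mathcal L}z\,dr,\qquad\varphi=z-\psi=t\mathcal L\psi.$$
Since $\varphi_S=\frac{ta(S)}{1+ta(S)}z_S$, the sum to be bounded is at most $4\|\varphi\|_2^2$.

The operator
$$e^{-r\mathcal L}=\prod_c\big(e^{-ra_c}I+(1-e^{-ra_c})E_c\big)$$
is Markov and preserves $\mu$. It satisfies $D_ce^{-r\mathcal L}=e^{-ra_c}e^{-r\mathcal L}D_c$. Consequently,
$$|D_c\psi|\le\omega_c,\qquad|D_c\varphi|\le2\omega_c,\qquad\|\varphi\|_1\le t\|\mathcal Lz\|_1\le t\sigma.\tag{10}$$

Let $\tau=\sigma\sqrt t$ and $\chi=\operatorname{sign}(\varphi)(|\varphi|-\tau)^+$. Since $|\varphi-\chi|\le\tau$,
$$\|\varphi\|_2^2\le\tau\|\varphi\|_1+t\sum_ca_c\,I_c,\qquad I_c=\mu\big[\chi\,(x_c-\pi_c)D_c\psi\big].\tag{11}$$

We bound $I_c$ in two ways. First, $|\chi|\le|\varphi|$ gives
$$I_c\le\omega_c\,\mu\big[|\varphi|\,|x_c-\pi_c|\big].$$
Second, averaging over $x_c$ gives $I_c=v_c\,\mu[D_c\chi\,D_c\psi]$. Let $B=\{|\varphi|>\tau\}$, and let $x^0$ and $x^1$ denote $x$ with coordinate $c$ set to 0 and 1. We have $|D_c\chi|\le2\omega_c$, and $D_c\chi$ vanishes unless $x^0$ or $x^1$ is in $B$. Hence
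$$\begin{aligned}
I_c&\le2\omega_c^2\,v_c\,\mu\big[\mathbf 1_B(x^0)+\mathbf 1_B(x^1)\big]\\
&=2\omega_c^2\,\mu\big[\mathbf 1_B\,|x_c-\pi_c|\big]\le\frac{2\omega_c^2}\tau\,\mu\big[|\varphi|\,|x_c-\pi_c|\big].
\end{aligned}$$

It follows that $\sum_ca_cI_c\le\mu[|\varphi|\,\Xi]$, where
$$\Xi=\sum_ca_c\min\big(\omega_c,2\omega_c^2/\tau\big)\,|x_c-\pi_c|.$$
This is a sum of independent terms. Since $\mu[|x_c-\pi_c|]=2v_c$ and $a_c\le a_c^2$, its mean is at most $4\sigma^2/\tau$. Its variance is at most $\sum_ca_c^2\omega_c^2v_c=\sigma^2$. By the Cauchy–Schwarz inequality,
$$\mu[|\varphi|\,\Xi]\le\frac{4\sigma^2}\tau\|\varphi\|_1+\sigma\|\varphi\|_2.$$

Inserting this and (10) into (11) yields
$$\|\varphi\|_2^2\le5\sigma^2t^{3/2}+t\sigma\|\varphi\|_2.$$
Therefore $\|\varphi\|_2^2\le10\sigma^2t^{3/2}+\sigma^2t^2\le11\sigma^2t^{3/2}$. ∎

### A.1 Proof of Theorem 1

Take $a_c=1$ for all $c$, and let $z$ be as in Lemma 2. Conditionally on $\mathcal F_i$, Lemma 3 applies to $z/C$. As $\mathbb E[\sigma^2]\le s^2$,
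$$\|z(J_i)-\Pi z(J_i)\|^2=\mathbb E\sum_{|S|>D}\|z_S\|_2^2\le Cs^2D^{-3/2}.$$
Proposition 1(ii) concludes. ∎

### A.2 Proof of Theorem 2

Take $a_c=0$ for $c\le k$ and $a_c=1+\log(c/k)$ for $c>k$. Note that $m\le\lambda k\le2m$. Let $z$ be as in Lemma 2. A set outside $\mathcal S_m$ is of one of two kinds.

*Sets with $a(S)>m$.* By (6) and summation over dyadic blocks,
$$\mathbb E[\sigma^2]\le\lambda\sum_{c>k}\big(1+\log(c/k)\big)^2c^{-2\beta}\le C\lambda k^{1-2\beta}\le C\lambda^{2\beta}m^{1-2\beta}.$$
By Lemmas 2 and 3, these sets contribute at most $C\lambda^{2\beta}m^{-2\beta-1/2}$ to $\mathbb E\sum_S\|z_S\|_2^2$.

*Sets for which $H=S\cap\{1,\dots,k\}$ has $r>\kappa m$ elements.* Lemma 2(i) gives $|D_Hz|\le C2^r\omega_{\max H}$. By (9),
$$\mathbb E\sum_{S\supseteq H}\|z_S\|_2^2\le C(4\lambda)^r(\max H)^{-2\beta}.$$
Since $r\ge2\beta+1$,
$$\sum_{|H|=r}(\max H)^{-2\beta}\le\sum_{j\le k}\frac{j^{r-1-2\beta}}{(r-1)!}\le\frac{k^{r-2\beta}}{(r-1)!}.$$
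Using $r!\ge(r/e)^r$ and $8e/\kappa\le1/4$, the total contribution is at most
$$Ck^{-2\beta}\sum_{r>\kappa m}r\Big(\frac{8em}r\Big)^r\le Ck^{-2\beta}2^{-\kappa m}\le C\lambda^{2\beta}m^{-2\beta-1/2}.$$

The error bound now follows from Proposition 1(ii).

It remains to count the sets in $\mathcal S_m$. The number of choices for $S\cap\{1,\dots,k\}$ is at most
$$\sum_{r\le\kappa m}\binom kr\le\lambda^{-\kappa m}(1+\lambda)^k\le\lambda^{-\kappa m}e^{2m}.$$
With $u=2+\log(1/\lambda)$, we have $e^{-ua_c}\le\lambda(k/c)^2$ for $c>k$. So the number of choices for the rest of $S$ is at most
$$e^{um}\prod_{c>k}(1+e^{-ua_c})\le e^{um+\lambda k}\le\lambda^{-m}e^{4m}.$$
As $\lambda\le1/4$, this gives $\log|\mathcal S_m|\le Cm\log(1/\lambda)$. ∎

### A.3 Proof of Proposition 2

By the orthogonality in (3), the $L^2(\mu_j)$ norm of $y(\cdot)$ is at most $|y|$. By Bessel's inequality, $F_j$ is then $C$-Lipschitz for the Euclidean norm, whatever $K$.

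Put $\delta_j=\|\tilde y_j-y_j\|$ and $z=f_j(A_j(\cdot),\tilde y_j(\cdot))$. Then $\|z(J_j)-g_j\|\le C(\varepsilon_{\mathcal S}+\delta_j)$. Lemma 2(i) and (9) bound the expected $\mu_j$ variance of $g_j$ by $Cs^2$. Hence
$$\|z(J_j)\|\le G+C(\varepsilon_{\mathcal S}+\delta_j),\qquad\big(\mathbb E\operatorname{Var}_{\mu_j}z\big)^{1/2}\le C(s+\varepsilon_{\mathcal S}+\delta_j).$$

The estimate of $F^S_j(\tilde y_j)$ from the $N$ scenarios is conditionally unbiased. By the first identity in (9), its conditional variance is at most $\operatorname{Var}_{\mu_j}(z)/N$. For $S=\emptyset$ this is immediate. Thus
$$\|\xi_i\|\le Ch\sum_{j>i}\Big(G+s\sqrt{K/N}+\big(1+\sqrt{K/N}\big)(\varepsilon_{\mathcal S}+\delta_j)\Big).$$

Given the training data of later dates, the mean of $\tilde y_i$ is the projection on the features of the right-hand side of (7), evaluated at the $\tilde y_j$. The mean squared fluctuation around it is at most $\Gamma\|\xi_i\|^2/M$. Therefore
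$$\delta_i\le\varepsilon_{\rm app}+Ch\sum_{j>i}\delta_j+\sqrt{\Gamma/M}\,\|\xi_i\|.$$
Since $\Gamma(1+K/N)\le M$, the Gronwall argument of Lemma 1 bounds $\delta_i$ by the right-hand side of the proposition. Finally, $\|V_i-\tilde y_i(J_i)\|\le\varepsilon_{\mathcal S}+\delta_i$. ∎

### A.4 Proof of Theorem 3

In this proof the constants are numerical, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathcal F_n)$. Let $\mu$ be the law of $\mathcal D$. Call a set $X$ *typical* if $m/2\le|X|\le3m/2$. By Chebyshev's inequality, the typical sets have total mass at least $1/2$. Each of them has mass at most $q^{m/2}$.

*Test functions.* Let $\phi(z)=\varrho(z)\cos(3z)$ and $H_X=\phi(Z_X)$. We can write
$$\phi(z)=\int e^{\mathrm i\xi z}\,\nu(d\xi),$$
where $\nu$ is a nonzero, finite, positive and symmetric measure with a density supported in $\{2\le|\xi|\le4\}$.

The function $\Phi(z)=-\int e^{\mathrm i\xi z}\xi^{-2}\nu(d\xi)$ satisfies $\Phi''=\phi$. Both $\Phi$ and $\Phi'$ vanish at infinity, by the Riemann–Lebesgue lemma. Since $\phi(z)=O(z^{-4})$, we also have $z\Phi'(z)\to0$. Integration by parts gives
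$$\int_0^\infty z\phi(z)\,dz=\Phi(0)<0.$$

Let $\varrho_r$ be the density of a sum of $r$ of the $Z_c$. For either law, the local limit theorem for integrable characteristic functions (Feller 1971, Section XV.5) shows that $\sqrt r\,\varrho_r$ is uniformly bounded and converges pointwise to a positive constant. By dominated convergence, for $m_0$ large enough and $X$ typical,
$$|\langle Z_X^+,H_X\rangle|\ge c_0m^{-1/2},\qquad\|H_X\|^2\le Cm^{-1/2},\qquad\|Z_X^+\|^2\le18m.\tag{12}$$

*Near orthogonality.* We claim that, for every unit vector $u\in L^2(\mathcal F_n)$,
$$\sum_{X\text{ typical}}\mu(X)\,\langle H_X,u\rangle^2\le C\vartheta^{m/2}.\tag{13}$$

In the band-limited case, the characteristic function of $Z_c$ vanishes on the support of $\nu$. So $\mathbb E[\phi(Z_c+y)]=0$ for every real $y$. If $X\ne X'$, integrating first over a variable that appears in only one of the two sums gives $\langle H_X,H_{X'}\rangle=0$. Bessel's inequality and $\mu(X)\le q^{m/2}$ yield (13).

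In the Gaussian case, fix $\xi$ with $|\xi|\ge2$. The Gram matrix of the vectors $\sqrt{\mu(X)}\,e^{\mathrm i\xi Z_X}$ is the $p$-th tensor power of a positive semidefinite $2\times2$ matrix. This matrix has trace 1 and determinant $q(1-q)(1-e^{-12\xi^2})\ge q/2$, so its largest eigenvalue is at most $1-q/2$. Hence
$$\sum_X\mu(X)\,|\langle e^{\mathrm i\xi Z_X},u\rangle|^2\le(1-q/2)^p\le e^{-m/2}.$$
Integrating against $\nu$, Minkowski's inequality yields (13).

*Conclusion.* The credit history is a function of $\mathcal D$, which is independent of the market. We may assume that the error is finite. Then, given $\mathcal D=X$, the approximation $\tilde V_i$ lies in a subspace $\mathcal U\subset L^2(\mathcal F_n)$ of dimension at most $K$ that does not depend on $X$.

Let $P_{\mathcal U}$ be the orthogonal projection on $\mathcal U$, and let $\delta_X$ be the distance from $Z_X^+$ to $\mathcal U$. We have
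$$|\langle Z_X^+,H_X\rangle|\le\delta_X\|H_X\|+\|Z_X^+\|\,\|P_{\mathcal U}H_X\|.$$
Square this inequality, use (12), and sum over the typical sets with weights $\mu(X)$. Applying (13) to an orthonormal basis of $\mathcal U$, we obtain
$$\frac{c_0}m\le\frac C{\sqrt m}\sum_X\mu(X)\,\delta_X^2+CmK\vartheta^{m/2}.$$
Since $K\le\vartheta^{-m/4}$ and $\vartheta\le1/e$, the last term is at most $Cme^{-m/4}$. This is below $c_0/(2m)$ once $m_0$ is large enough. Therefore
$$\sum_X\mu(X)\,\delta_X^2\ge c_0\,m^{-1/2}.$$
For $i\le n/2$, we have $1-(1-\gamma h)^{n-i}\ge1-e^{-\gamma T/2}$. The theorem now follows from (8). ∎

## References

Abbas-Turki, L., S. Crépey, B. Li and B. Saadeddine (2024). An explicit scheme for pathwise XVA computations. arXiv:2401.13314.

Abbas-Turki, L., S. Crépey and B. Saadeddine (2023). Pathwise CVA regressions with oversimulated defaults. *Mathematical Finance* 33. arXiv:2211.17005.

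Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39.

Bo, L. and A. Capponi (2014). Bilateral credit valuation adjustment for large credit derivatives portfolios. *Finance and Stochastics* 18. arXiv:1305.5575.

Bourdaud, G. and Y. Meyer (1991). Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis* 97.

Briand, P. and C. Labart (2014). Simulation of BSDEs by Wiener chaos expansion. *Annals of Applied Probability* 24.

Cohen, A., R. DeVore and C. Schwab (2010). Convergence rates of best N-term Galerkin approximations for a class of elliptic sPDEs. *Foundations of Computational Mathematics* 10.

Crépey, S. (2015). Bilateral counterparty risk under funding constraints, Parts I and II. *Mathematical Finance* 25.

Crépey, S., W. Sabbagh and S. Song (2020). When capital is a funding source: the anticipated backward stochastic differential equations of X-value adjustments. *SIAM Journal on Financial Mathematics* 11.

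Crépey, S. and S. Song (2015). BSDEs of counterparty risk. *Stochastic Processes and their Applications* 125.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley.

Geiss, C. and C. Labart (2016). Simulation of BSDEs with jumps by Wiener chaos expansion. *Stochastic Processes and their Applications* 126.

Gobet, E., J. G. López-Salas and C. Vázquez (2020). Quasi-regression Monte-Carlo scheme for semi-linear PDEs and BSDEs with large scale parallelization on GPUs. *Archives of Computational Methods in Engineering* 27.

Gordy, M. (2003). A risk-factor model foundation for ratings-based bank capital rules. *Journal of Financial Intermediation* 12.

Kato, T. (1972). Schrödinger operators with singular potentials. *Israel Journal of Mathematics* 13.

Kharroubi, I. and T. Lim (2014). Progressive enlargement of filtrations and backward stochastic differential equations with jumps. *Journal of Theoretical Probability* 27.

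O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pham, H. (2010). Stochastic control under progressive enlargement of filtrations and applications to multiple defaults risk management. *Stochastic Processes and their Applications* 120.

Rockafellar, R. T. and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2.

Savaré, G. (1996). On the regularity of the positive part of functions. *Nonlinear Analysis* 27.

Yehudai, G. and O. Shamir (2019). On the power and limitations of random features for understanding neural networks. *Advances in Neural Information Processing Systems* 32.
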